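# A Short Convergence Proof for the Sequential Updating Scheme of the Lagrange Multiplier with Relaxed Step Sizes and Corrected Multiplier Updates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shen, Zuo and Zhang proposed a sequential updating scheme of the Lagrange multiplier with relaxed step sizes (SUSLMR) for multi-block separable convex optimization. Two multiplier coefficients in their displayed algorithm disagree with the matrices in their analysis, and we show that the algorithm as displayed can diverge. With these two coefficients corrected, we give a short, self-contained proof of their convergence theorem over their entire parameter range and for every positive definite metric. As in their analysis, the constraint blocks have full column rank and a primal-dual solution exists. The proof rests on one observation: the correction direction is exactly the optimality residual at the point formed by the predicted primal variables and the *first* multiplier of the sweep.

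**Keywords:** alternating direction method of multipliers, multi-block, sequential multiplier update, separating hyperplane.

**AMS classification (2010):** 90C25, 65K05

## 1 Introduction

This paper concerns the convex program with $p$ separable blocks

$$\min\Big\{\sum_{i=1}^p f_i(x_i)\ \Big|\ \sum_{i=1}^p A_ix_i=c,\quad x_i\in\mathcal X_i,\ i=1,\dots,p\Big\}. \tag{1.1}$$

Each $f_i:\mathcal R^{m_i}\to\mathcal R$ is convex and possibly nonsmooth, each $\mathcal X_i\subseteq\mathcal R^{m_i}$ is closed and convex, and $c\in\mathcal R^n$. We assume throughout that every $A_i\in\mathcal R^{n\times m_i}$ has full column rank and that (1.1) has a solution with a Lagrange multiplier.

For two blocks, a standard solver is the alternating direction method of multipliers (ADMM) [5]. Its direct extension to three blocks can diverge [2]. One remedy is to treat a sweep through the blocks as a prediction and then correct it, as in the Gaussian back substitution of He, Tao and Yuan [7]; see [9] for a general framework. Dai, Han, Yuan and Zhang [3] combined a correction step with multiplier updates between the blocks. Shen, Zuo and Zhang [11] added two step sizes $\gamma_x,\gamma_\lambda$ to that method and obtained SUSLMR. Their main result, Theorem 3.1 of [11], states that the iterates converge to a primal-dual solution whenever

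$$\beta,\mu>0,\qquad \gamma_x,\gamma\in(0,2),\qquad \gamma_\lambda\in(0,2\mu),\qquad G\succ0. \tag{1.2}$$

Read literally, that theorem is false. The first and last multiplier updates in [11, (3.1)] are printed with coefficients $\beta$ and $\gamma_\lambda\beta/2$, whereas the analysis there needs both to be $\gamma_\lambda\beta$ (Remark 3.1). Section 4 shows that the iterates can be unbounded if either coefficient is left as printed. We correct these two coefficients and prove the theorem on all of (1.2), together with the endpoint $\gamma_\lambda=2\mu$.

The proof in [11] writes the optimality conditions of the subproblems in terms of the last multiplier of the sweep, although that multiplier enters no subproblem. This creates an error term. The term is carried through a block variational inequality, converted into the quadratic form of an auxiliary matrix, and finally absorbed by a matrix identity. We use the first multiplier instead, so there is no error term and these three steps disappear. The key inequality then takes a single use of the monotonicity of subgradients. We also supply two arguments omitted in [11]: the positive definiteness of the matrix $N$ in the step size, and the passage from vanishing residuals to convergence of the whole sequence.

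The general principles involved are known. Projection onto a hyperplane defined by a residual is used by Solodov and Svaiter [12] and Eckstein and Svaiter [4], and our concluding Fejér argument is the classical one. He, Xu and Yuan [8, Section 5] take the multiplier computed before the sweep as the dual predictor, in the case $\mu=\gamma_x=\gamma_\lambda=1$ and with a different correction. The closest general results are those of Latafat and Patrinos [10], Giselsson [6], and Bùi and Combettes [1] on splitting with nonsymmetric kernels. Our contribution is to identify the residual in SUSLMR and to derive convergence directly from it, without using any of these results.

Section 2 fixes the notation. Section 3 states the algorithm and proves its convergence. Section 4 gives the divergent examples, and Section 5 concludes.

## 2 Preliminaries

Write $A=(A_1,\dots,A_p)$, $f(x)=\sum_i f_i(x_i)$, $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$ and $\|v\|_H^2=v^\top Hv$. A pair such as $u=(x,\lambda)$ denotes a stacked column vector. The notation $\xi\in\partial_{\mathcal X}f(y)$ means

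$$y\in\mathcal X,\qquad f(x)\ge f(y)+(x-y)^\top\xi\quad\text{for all }x\in\mathcal X. \tag{2.1}$$

Let $\Omega^*$ be the set of pairs $u^*=(x^*,\lambda^*)$ such that

$$A^\top\lambda^*\in\partial_{\mathcal X}f(x^*),\qquad Ax^*=c. \tag{2.2}$$

This is the solution set of the variational inequality $\mathrm{VI}(\Omega,F,f)$ of [11]. Our standing assumption is $\Omega^*\ne\emptyset$, which is also used in [11] and is necessary for the conclusion.

We need three elementary properties of (2.1).

- **(P1)** If $\xi\in\partial_{\mathcal X}f(y)$ and $\xi'\in\partial_{\mathcal X}f(y')$, then $(y-y')^\top(\xi-\xi')\ge0$. This follows by adding the two inequalities.
- **(P2)** Relation (2.1) is preserved under limits in $(y,\xi)$, because $\mathcal X$ is closed and $f$ is continuous.
- **(P3)** If $y$ minimizes $f+q$ over $\mathcal X$ and $q$ is differentiable, then $-\nabla q(y)\in\partial_{\mathcal X}f(y)$. To see this, compare $y$ with $y+t(x-y)$, use the convexity of $f$, divide by $t$ and let $t\downarrow0$. The same holds for each pair $f_i,\mathcal X_i$.

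Put $\tau=\gamma_\lambda\beta$, and let $L$ be the block lower triangular matrix with

$$L_{ii}=\frac{\mu\beta}{\gamma_x}A_i^\top A_i,\qquad L_{ij}=\mu\beta A_i^\top A_j\quad(j<i).$$

The matrices $M$ and $N$ of [11, (2.4)–(2.5)] are then

$$M=\begin{pmatrix}L&0\\0&\tau^{-1}I\end{pmatrix},\qquad N=\begin{pmatrix}L+L^\top&A^\top\\A&2\tau^{-1}I\end{pmatrix}. \tag{2.3}$$

## 3 The sequential updating scheme with relaxed step sizes

We state the corrected scheme and then prove that it converges.

### 3.1 Algorithm

**Algorithm 1 (SUSLMR with corrected multiplier updates).** Choose $\beta,\mu>0$, $\gamma_x,\gamma\in(0,2)$, $\gamma_\lambda\in(0,2\mu]$, a symmetric positive definite matrix $G$, and any $u^0$. Given $u^k=(x^k,\lambda^k)$, compute $\tilde u^k=(\tilde x^k,\tilde\lambda^k)$ and $u^{k+1}$ as follows, running the second and third lines for $i=1,\dots,p$ in turn:

$$\begin{cases}
\hat\lambda^k=\lambda^k-\gamma_\lambda\beta(Ax^k-c),\\[2pt]
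\lambda_i^k=\hat\lambda^k-\mu\beta\sum_{j<i}A_j(\tilde x_j^k-x_j^k),\\[2pt]
\tilde x_i^k=\arg\min\big\{f_i(x_i)-\langle\lambda_i^k,A_ix_i\rangle+\frac{\mu\beta}{2\gamma_x}\|A_i(x_i-x_i^k)\|^2\ \big|\ x_i\in\mathcal X_i\big\},\\[2pt]
\tilde\lambda^k=\lambda^k-\gamma_\lambda\beta(A\tilde x^k-c),\\[2pt]
\alpha^k=\|u^k-\tilde u^k\|_N^2\big/\big(2\|G^{-1}M(u^k-\tilde u^k)\|_G^2\big),\\[2pt]
u^{k+1}=u^k-\gamma\alpha^kG^{-1}M(u^k-\tilde u^k).
\end{cases} \tag{3.1}$$

If $\tilde u^k=u^k$, take $\alpha^k=1$, so that $u^{k+1}=u^k$.

**Remark 3.1** Our $\hat\lambda^k$ is the $\lambda^{k+0}$ of [11], and the second line of (3.1) is the multiplier recursion of [11] in summed form. The corrected coefficients are in the first and fourth lines, and both are dictated by the analysis in [11]. The last row of [11, (3.3)] says precisely that $\tilde\lambda^k=\lambda^k-\gamma_\lambda\beta(A\tilde x^k-c)$. The other rows treat $\hat\lambda^k-\tilde\lambda^k$ as a multiple of $A(\tilde x^k-x^k)$, which requires the two coefficients to agree.

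**Remark 3.2** The iteration is well defined. By the rank assumption, each subproblem is strongly convex. Moreover, $M$ is block triangular with positive definite diagonal blocks, so it is nonsingular.

### 3.2 Convergence analysis

Define

$$d^k=x^k-\tilde x^k,\qquad r^k=A\tilde x^k-c,\qquad w^k=(\tilde x^k,\hat\lambda^k),\qquad g^k=M(u^k-\tilde u^k).$$

Since $Ax^k-c=Ad^k+r^k$, the first and fourth lines of (3.1) give

$$u^k-\tilde u^k=(d^k,\tau r^k),\qquad g^k=(Ld^k,r^k),\qquad u^k-w^k=\big(d^k,\tau(Ad^k+r^k)\big). \tag{3.2}$$

By (2.3) and (3.2),

$$\psi^k:=\tfrac12\|u^k-\tilde u^k\|_N^2=(d^k)^\top Ld^k+\tau(r^k)^\top(Ad^k+r^k)=(u^k-w^k)^\top g^k. \tag{3.3}$$

The first lemma shows that the two components of $g^k$ are exactly the residuals of $w^k$ in (2.2).

**Lemma 3.1** *The iterates of Algorithm 1 satisfy*

$$A^\top\hat\lambda^k+Ld^k\in\partial_{\mathcal X}f(\tilde x^k),\qquad A\tilde x^k=c+r^k. \tag{3.4}$$

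*Consequently, $(w^k-u^*)^\top g^k\ge0$ for every $u^*\in\Omega^*$.*

**Proof:** By (P3), the vector $A_i^\top\lambda_i^k+\frac{\mu\beta}{\gamma_x}A_i^\top A_id_i^k$ belongs to $\partial_{\mathcal X_i}f_i(\tilde x_i^k)$. This vector is the $i$-th block of $A^\top\hat\lambda^k+Ld^k$, so summing the subgradient inequalities over $i$ gives (3.4). Now apply (P1) to (3.4) and (2.2). Since $A(\tilde x^k-x^*)=r^k$, we get

$$0\le(\tilde x^k-x^*)^\top\big(Ld^k+A^\top(\hat\lambda^k-\lambda^*)\big)=(w^k-u^*)^\top g^k.\qquad\square$$

The upper bounds on $\gamma_x$ and $\gamma_\lambda$ are used only in the second lemma.

**Lemma 3.2** *For the parameters of Algorithm 1, $N$ is positive definite.*

**Proof:** Write an arbitrary vector as $v=(d,\tau r)$. As in (3.3), $\frac12\|v\|_N^2=d^\top Ld+\tau r^\top(Ad+r)$. Use

$$2\sum_{j<i}(A_id_i)^\top A_jd_j=\|Ad\|^2-\sum_i\|A_id_i\|^2$$

in the first term and complete the square in the second. This gives

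$$\tfrac12\|v\|_N^2=\mu\beta\Big(\frac1{\gamma_x}-\frac12\Big)\sum_{i=1}^p\|A_id_i\|^2+\frac\beta4(2\mu-\gamma_\lambda)\|Ad\|^2+\tau\Big\|r+\frac12Ad\Big\|^2. \tag{3.5}$$

All three terms are nonnegative. If their sum is zero, the first gives $d=0$ by the rank assumption, and the third then gives $r=0$. $\square$

**Theorem 3.1** *Suppose that every $A_i$ has full column rank and that $\Omega^*\ne\emptyset$. For every starting point and all parameters allowed in Algorithm 1, in particular all those in (1.2), the sequence $\{u^k\}$ generated by (3.1) converges to a point of $\Omega^*$.*

**Proof:** Let $u^*\in\Omega^*$. Adding (3.3) to the inequality of Lemma 3.1 gives $(u^k-u^*)^\top g^k\ge\psi^k$. Also, $\alpha^k\|G^{-1}g^k\|_G^2=\psi^k$ by definition. By Lemma 3.2 and Remark 3.2, $\alpha^k$ is either $1$ or a ratio of two fixed positive definite quadratic forms, so $\inf_k\alpha^k>0$. Expanding the last line of (3.1), we obtain

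$$\begin{aligned}
\|u^{k+1}-u^*\|_G^2&=\|u^k-u^*\|_G^2-2\gamma\alpha^k(u^k-u^*)^\top g^k+\gamma^2\alpha^k\psi^k\\
&\le\|u^k-u^*\|_G^2-\gamma(2-\gamma)\alpha^k\psi^k.
\end{aligned} \tag{3.6}$$

Hence $\{u^k\}$ is bounded and $\psi^k\to0$. By Lemma 3.2 and (3.2), the vectors $d^k$, $r^k$ and $u^k-w^k$ all tend to zero.

Take a subsequence of $\{u^k\}$ with limit $\bar u$. Along it, $w^k\to\bar u$ as well. Passing to the limit in (3.4) with (P2) shows that $\bar u\in\Omega^*$. We may therefore take $u^*=\bar u$ in (3.6). The sequence $\|u^k-\bar u\|_G$ is then nonincreasing and has a subsequence tending to zero, so $u^k\to\bar u$. $\square$

**Remark 3.3** Since $\|Ad\|^2\le p\sum_i\|A_id_i\|^2$, identity (3.5) shows that $N$ stays positive definite on the larger range

$$0<\gamma_\lambda<2\mu\Big(1+\frac{2-\gamma_x}{p\gamma_x}\Big).$$

Theorem 3.1 therefore holds on this range with the same proof.

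**Remark 3.4** Inequality (3.6) is the contraction estimate stated in [11, (3.11)]. Geometrically, the correction is a relaxed projection, in the $G$-norm, onto the half-space $\{u\mid(u-w^k)^\top g^k\le0\}$, which contains $\Omega^*$. Moreover, (3.2) gives

$$g^k=\begin{pmatrix}L&0\\-A&\tau^{-1}I\end{pmatrix}(u^k-w^k),$$

so Algorithm 1 is an instance of [6, Algorithm 3.1] with this matrix as its kernel. Deducing Theorem 3.1 from [6] would still require (3.2)–(3.5) to identify the method and check the hypotheses. It would also require maximal monotonicity and the general convergence theory, in place of the two paragraphs that prove the theorem above.

## 4 Numerical examples

The following exact computations show why the two coefficients must be corrected. They play no part in the proof of Theorem 3.1.

For $b>0$, let $S(b)$ denote scheme (3.1) with its first and fourth lines replaced by

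$$\hat\lambda^k=\lambda^k-\beta(Ax^k-c),\qquad\tilde\lambda^k=\lambda^k-b(A\tilde x^k-c).$$

Three values of $b$ occur in [11]: $\gamma_\lambda\beta/2$ in the displayed algorithm, $\gamma_\lambda\beta$ in formula (3.3) there, and $\beta$ in the sentence preceding that formula.

**Proposition 4.1** *For each of these three choices of $b$, there are an instance of (1.1) satisfying our assumptions, parameters satisfying (1.2) with $G=I$, and a starting point for which the iterates of $S(b)$ are unbounded.*

**Proof:** Take $p=n=3$, $f_i=0$, $\mathcal X_i=\mathcal R$, $A=I$ and $c=0$, so that $\Omega^*=\{0\}$. Let $G=I$, $\gamma_x=1$ and $\gamma=1.9$. The columns of $A$ are orthonormal, so the predictor is

$$\tilde x=x+\frac{\lambda-\beta x}{\mu\beta},\qquad\tilde\lambda=\lambda-b\tilde x.$$

With $(d,e)=u-\tilde u$, we have

$$M(u-\tilde u)=(\mu\beta d,\ e/\tau),\qquad\tfrac12\|u-\tilde u\|_N^2=\mu\beta\|d\|^2+d^\top e+\|e\|^2/\tau.$$

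Substitution gives the following table, in which a pair $(s,t)$ stands for $(s,s,s,t,t,t)$.

| $b$ | $\beta$ | $\mu$ | $\gamma_\lambda$ | $u^0$ | $u^0-\tilde u^0$ | $\alpha^0$ | $1-\gamma\alpha^0$ |
|---|---|---|---|---|---|---|---|
| $\gamma_\lambda\beta/2$ | $1/2$ | $1$ | $1$ | $(2,-1)$ | $(4,-1/2)$ | $13/10$ | $-1.47$ |
| $\gamma_\lambda\beta$ | $3/2$ | $4/3$ | $2$ | $(2,1)$ | $(1,3)$ | $8/5$ | $-2.04$ |
| $\beta$ | $1/4$ | $2$ | $4/3$ | $(4,-3)$ | $(8,-1)$ | $27/25$ | $-1.052$ |

In every row $M(u^0-\tilde u^0)=u^0$, so $u^1=(1-\gamma\alpha^0)u^0$. The predictor is linear in $u$, and the step size is unchanged when $u$ is multiplied by a nonzero scalar. Hence $u^k=(1-\gamma\alpha^0)^ku^0$, which is unbounded. $\square$

In the first row $\gamma_\lambda=1$, so the first multiplier update agrees with Algorithm 1 and only the last differs. In the second row only the first differs. Neither correction is therefore sufficient alone.

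## 5 Conclusions

With both outer multiplier coefficients equal to $\gamma_\lambda\beta$, SUSLMR converges over the whole parameter range of [11], provided that the blocks $A_i$ have full column rank and a primal-dual solution exists. Once optimality is measured at $(\tilde x^k,\hat\lambda^k)$, the proof needs one monotonicity inequality, one sum of squares and the classical Fejér argument. With the coefficients as printed in [11], the scheme can diverge.
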